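# Exact Recovery of the Discriminant Set for High-Dimensional Gaussian Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two Gaussian classes with a common unknown covariance, where each observation consists of $p$ processes and at most $r$ of them enter the optimal classifier. Xue, Yang and Yao (2024) showed that a penalized classifier selects a set containing these processes. We study when the set itself can be recovered. Assume that the correlation operator of the basis scores has spectrum in $[1/\kappa,\kappa]$. Under sample size, tail and process-level signal conditions, a polynomial-time classifier recovers the set exactly and attains the Bayes risk in ratio, with no irrepresentable condition. Our main result concerns standardized discriminant coefficients with Sobolev smoothness $\alpha$ and a fixed minimum signal of at most $1/4$. When $r\to\infty$, $p\ge 2r$ and $\log\log p=o(\sqrt{\log r})$, the threshold for exact recovery is
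$$n=r^{1+1/(2\alpha)}\exp\Big[-\frac{1+o(1)}{\alpha}\Big\{\log\frac{\kappa+1}{\kappa-1}\,\log r\Big\}^{1/2}\Big].$$
Above it, a polynomial-time selector that knows the class parameters succeeds. Below it, every selector fails in the minimax sense.

**Keywords:** Discriminant set; Functional classification; Minimax threshold; Truncation bias.

## 1 Introduction

Functional observations can be classified almost perfectly when their Mahalanobis distance diverges (Delaigle and Hall, 2012). When many processes are observed, one also wants to know which of them the optimal rule uses. For high-dimensional vectors, Shao et al. (2011) studied the ratio of the misclassification risk to the Bayes risk, Kolar and Liu (2015) studied feature selection, and Cai and Zhang (2019) obtained minimax rates for the excess risk. Functional data add a difficulty. Each process must be truncated, and an irrelevant process can then act as a proxy for the discarded parts of the relevant ones.

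Xue, Yang and Yao (2024) identified this difficulty and proved *inclusion* consistency, together with convergence of the risk ratio to one. Their argument uses an irrepresentable condition, sparsity of the truncated classifier, and a lower bound on each of its nonzero coefficients. It does not determine when the discriminant set can be found exactly.

Related selection problems have been studied in other models. In white noise, components can be selected at a nonparametric testing rate (Ingster and Stepanova, 2014; Butucea and Stepanova, 2017; see Kotekal and Gao, 2023, for detection). Wahl (2014) treats additive regression with random design. Guo et al. (2023) and Wu et al. (2026) give sufficient conditions for selection in functional regression. Separately, Kong and Valiant (2018) showed that polynomial approximation of an unknown inverse covariance allows estimation of explained variance with fewer observations than variables, and they proved corresponding lower bounds. Lu (2026) treats linear functionals in proportional dimension. Robins et al. (2008) and Aronow and Lopatto (2026) study related nonparametric functionals under unknown designs.

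We first strengthen inclusion to exact recovery, without the three requirements above (Theorem 1). On Sobolev classes, the resulting signal condition is optimal up to constants when truncation bias is not the dominant term (Theorem 2).

Our main contribution concerns the remaining case (Theorem 3 and Corollary 1). For $\log\log p=o(\sqrt{\log n})$, when the truncation term dominates by a power of $n$, it can be reduced by a factor $\exp\{-\Theta(\sqrt{\log n})\}$ and by no more. We identify the constant in this exponent when the minimum signal is $n^{-o(1)}$. For polynomially small signals our upper and lower constants differ. Both bounds use a growing sequence of truncation levels.

Section 2 describes the model and classifier, and Section 3 states the results. Section 4 proves them, using lemmas collected in Section 5.

## 2 Model and proposed classifier

### 2.1 Notation

We observe $n$ independent copies of $(X_1,\dots,X_p,Y)$, where $p\ge2$, each $X_j$ is a square-integrable process, and $P(Y=y)=\pi_y$ for $y=1,2$. Let $\theta_{jk}$ be the $k$th score of $X_j$ in a fixed orthonormal basis. Assume $\theta\mid Y=y\sim N(\mu_y,\Sigma)$. Let $\Lambda$ be the diagonal of $\Sigma$, with entries $\omega_{jk}>0$, and put
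$$\Gamma=\Lambda^{-1/2}\Sigma\Lambda^{-1/2},\qquad \delta=\Lambda^{-1/2}(\mu_2-\mu_1).$$
For fixed $\kappa>1$ and $\pi_0\in(0,1/2]$, we assume throughout:

**(A1)** $\kappa^{-1}I\preceq\Gamma\preceq\kappa I$, $\ \delta$ is square summable, and $\min(\pi_1,\pi_2)\ge\pi_0$.

The standardized optimal direction is $b=\Gamma^{-1}\delta$, with blocks $b_j=(b_{jk})_{k\ge1}$. Write $\|x\|$ for the Euclidean or operator norm and $\|x\|_\Gamma^2=x'\Gamma x$. The discriminant set, the Mahalanobis distance and the truncation tail are
$$T^*=\{j:b_j\ne0\},\qquad \Delta=\|b\|_\Gamma,\qquad \tau(M)=\sum_j\sum_{k>M}b_{jk}^2 .$$
Let $R^*$ be the Bayes risk and $R(\hat C)$ the misclassification probability of a rule $\hat C$ given the sample.

Put $[M]=\{1,\dots,M\}$. Subvectors are extended by zeros when needed. For a finite coordinate set $I$, let $b(I)=\Gamma_{II}^{-1}\delta_I$. This is the $\Gamma$-orthogonal projection of $b$ onto vectors supported on $I$. The letters $c,C$ denote positive constants depending only on fixed parameters.

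### 2.2 A forward–backward classifier

Fix a sparsity bound $r\ge1$, truncation levels $1\le m\le M$, a threshold $\lambda>0$ and an integer $J$. Split the sample into three nearly equal parts. The first gives pooled variances $\hat\omega_{jk}$. The other two give mean differences $\hat\nu^i$ and pooled covariances $\hat\Sigma^i$, $i=1,2$. For $S\subseteq[p]$ and $I=S\times[M]$, define
$$\hat\beta^i=(\hat\Sigma^i_{II})^{-1}\hat\nu^i_I,\qquad \hat g^i=\hat\nu^i-\hat\Sigma^i\hat\beta^i,$$
$$U_j=\sum_{k\le m}\hat g^1_{jk}\hat g^2_{jk}/\hat\omega_{jk}\quad(j\notin S),\qquad V_j=\sum_{k\le m}\hat\omega_{jk}\hat\beta^1_{jk}\hat\beta^2_{jk}\quad(j\in S).\tag{1}$$
Thus we adjust for $M$ scores of each selected process, but test only $m$ scores.

A *forward step* adds the indices with $U_j>\lambda$. A *backward step* retains only the indices with $V_j>\lambda$. In either step, if more than $r$ indices qualify, we take those with the $r$ largest statistics. A cycle consists of $J$ forward steps and one backward step, with the statistics recomputed at each step. Starting from $S=\emptyset$, let $\hat T$ be the result of $\lceil\log_2n\rceil$ cycles. The search follows the forward–backward and splicing ideas of Zhang (2011) and Zhang et al. (2021).

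Finally, let $\hat\beta$ be the full-sample Fisher direction on $\hat T\times[s]$, for a truncation level $s\ge1$. With class sizes $n_1,n_2$, the rule $\hat C$ chooses class 2 when
$$\hat\beta'\{\theta-(\hat\mu_1+\hat\mu_2)/2\}+\log(n_2/n_1)>0 .$$

## 3 Theoretical properties

For a number $\ell\ge\log p$ and a constant $K$, consider the following conditions.

**(C1)** $|T^*|\le r$ and $Kr(M+\ell)\le n$.

**(C2)** $\sum_{k>m}b_{jk}^2\le\|b_j\|^2/K$ for every $j\in T^*$.

**(C3)** $K\{(1+\Delta^2)(\sqrt{m\ell}+\ell)/n+\tau(M)\}\le\lambda\le\min_{j\in T^*}\|b_j\|^2/K$.

**Theorem 1.** *There are constants $J,K,C$, depending only on $\kappa$ and $\pi_0$, for which (A1) and (C1)–(C3) imply the following.*

*(i) $P(\hat T=T^*)\ge1-Ce^{-\ell}$.*

*(ii) If also $\ell\to\infty$, $\Delta\ge1/2$ and $\psi_n=\Delta^2rs/n+\tau(s)\to0$, then $R(\hat C)/R^*=1+O_P(\psi_n)$.*

For comparison, take $m=M=s$. The proof of Theorem 2 of Xue, Yang and Yao (2024) uses $q^2s^2\log(qs)=o(n)$, where $q\ge|T^*|$ is the size of the truncated discriminant set. Its coefficientwise condition amounts to at least $\Delta^2s\log p/n$, in order, per process (Lemma 11 of their supplement). Here the corresponding requirements are $r(s+\log p)\lesssim n$ and a squared signal of order $(1+\Delta^2)(\sqrt{s\log p}+\log p)/n$. Their tail condition implies both (C2) and $\tau(s)=o(\min_{j\in T^*}\|b_j\|^2)$.

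To study optimality, fix $\alpha>0$, and let $r\ge2$ and $p\ge2r$ in the rest of this section. Let $\mathcal P(\rho)$ consist of the models satisfying (A1) and
$$|T^*|\le r,\qquad \max_j\sum_kk^{2\alpha}b_{jk}^2\le1,\qquad \min_{j\in T^*}\|b_j\|\ge\rho .$$
With the infimum over all selectors, define
$$\mathcal E(\rho)=\inf_{\tilde T}\sup_{\mathcal P(\rho)}P(\tilde T\ne T^*),\qquad \rho_*=\inf\{\rho:\mathcal E(\rho)\le1/4\}.$$
Also put
$$N=\frac nr,\qquad \varphi_n=\frac{\log p}{N}+\Big(\frac{\sqrt{\log p}}{N}\Big)^{4\alpha/(4\alpha+1)},\qquad \tau_n=rN^{-2\alpha}.$$
Procedures may use the parameters of the class.

**Theorem 2.** *Suppose $N\ge C_0\log p$ for a sufficiently large constant $C_0$.*

*(i) $c\varphi_n\le\rho_*^2\le C(\varphi_n+\tau_n)$, and $\hat T$ attains the upper bound.*

*(ii) Let $\rho\le1/4$ and $\psi_n^*=rN^{-2\alpha/(2\alpha+1)}$. For every classifier $\tilde C$, some model in $\mathcal P(\rho)$ with $\Delta\ge1/2$ satisfies*
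$$P\{R(\tilde C)/R^*\ge1+c\psi_n^*\}\ge1/4 .$$
*If $p\to\infty$, $\psi_n^*\to0$ and $\rho^2\ge C(\varphi_n+\tau_n)$, then $R(\hat C)/R^*=1+O_P(\psi_n^*)$ uniformly over these models.*

The term $\tau_n$ is the tail left after fitting as many scores as there are observations. Our main theorem determines how much of it can be removed. Define
$$h_\kappa=\log\frac{\kappa+1}{\kappa-1},\qquad c_*=(8\alpha h_\kappa)^{1/2}.$$

**Theorem 3.** *Let $n\to\infty$ with $\log\log p=o(\sqrt{\log n})$, $\rho\le1/4$ and $N\rho^{2+1/(2\alpha)}\ge n^{c_0}$ for a fixed $c_0>0$. Fix $\varepsilon\in(0,c_*)$.*

*(i) If*
$$\log(\tau_n/\rho^2)\le(c_*-\varepsilon)\{\log(N\rho^{2+1/(2\alpha)})\}^{1/2},$$
*then $\mathcal E(\rho)\to0$. This is achieved by a selector computable from the scores in time polynomial in $n$ and $p$.*

*(ii) If*
$$\log(\tau_n/\rho^2)\ge(c_*+\varepsilon)\{\log(N\rho^2)\}^{1/2},$$
*then $\liminf\mathcal E(\rho)\ge1/2$.*

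The two boundaries agree to first order whenever $\rho=n^{-o(1)}$.

**Corollary 1.** *Let $n\to\infty$ with $\log\log p=o(\sqrt{\log n})$.*

*(i) Fix $\rho\in(0,1/4]$ and $a\in\mathbb R$, and let $n\sim r^{1+1/(2\alpha)}\exp(-a\sqrt{\log r})$. If $a<\sqrt{h_\kappa}/\alpha$, then $\mathcal E(\rho)\to0$. If $a>\sqrt{h_\kappa}/\alpha$, then $\liminf\mathcal E(\rho)\ge1/2$.*

*(ii) Let $r=n^{\gamma+o(1)}$, where $\gamma\ge0$ and*
$$\frac{2\alpha(4\alpha-1)}{8\alpha^2+2\alpha+1}<\gamma<\frac{2\alpha}{2\alpha+1}.$$
*Then $\log(\tau_n/\rho_*^2)\asymp\sqrt{\log n}$.*

By Theorem 2(ii), uniform convergence of the risk ratio to one needs $n\gg r^{2+1/(2\alpha)}$. In the setting of Corollary 1(i), the discriminant set can therefore be identified from polynomially fewer observations.

## 4 Proofs of Theorems 1–3 and Corollary 1

For $S\subseteq[p]$, write
$$b^S=b(S\times[M]),\quad g^S=\delta-\Gamma b^S,\quad E(S)=\|b-b^S\|_\Gamma^2,\quad Q(S)=E(S)+\lambda|S\triangle T^*| .$$
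Let $K_1$ be the constant of Lemma 1. We call statistics $U_j,V_j$ *accurate at $S$* if, for every $A\subseteq S^c$ with $|A|\le r$,
$$\tfrac1{64}\|g^S_{A\times[m]}\|^2-\xi_A\le\sum_{j\in A}U_j\le64\|g^S_{A\times[m]}\|^2+\xi_A,\qquad \xi_A=\frac{\lambda|A|+Q(S)+\lambda}{K_1},\tag{2}$$
and the same holds with $V_j,b^S$ in place of $U_j,g^S$ for every $A\subseteq S$ with $|A|\le r$. Lemma 1 reduces exact recovery to accuracy at the visited sets. All such sets have size at most $(J+1)r$.

**Proof of Theorem 1.** The procedure is scale invariant, so assume $\omega_{jk}=1$. By (C1) and binomial and chi-square tail bounds, the following holds outside an event of probability $Ce^{-\ell}$: each part of the sample has class proportions at least $\pi_0/2$, and $\hat\omega_{jk}\in[1/2,2]$ for all $j\le p$, $k\le m$. Condition on the labels and the first part, on this event.

Fix $S$ and a nonempty $A$ as in (2), and put $\sigma^2=(1+\Delta^2)/n$. By Lemma 2, the sum over $A$ of either statistic in (1) is distributed as
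$$(a_0v+a_1Z_1+a_2Z_2)'D(\tilde a_0v+\tilde a_1\tilde Z_1+\tilde a_2\tilde Z_2).$$
Here $v$ is $g^S_{A\times[m]}$ or $b^S_{A\times[m]}$, the matrix $D$ is diagonal with entries in $[1/2,2]$, and tildes denote an independent copy. The $Z_i$ are centered Gaussian with covariance at most $\kappa I$. Except with probability $Ce^{-cn}$, we have $a_0\in[1/4,4]$ and $|a_1|+|a_2|\le C\sigma$, and likewise for the copy.

With probability at least $1-Ce^{-t}$, the linear forms $v'DZ_i$ and $v'D\tilde Z_i$ are at most $C\|v\|\sqrt t$ in absolute value, and the bilinear forms $Z_i'D\tilde Z_l$ are at most $C(\sqrt{m|A|t}+t)$. Since $a_0\tilde a_0v'Dv\in[\|v\|^2/32,32\|v\|^2]$, the sum lies between $\|v\|^2/64$ and $64\|v\|^2$, up to an additive error $C\sigma^2(\sqrt{m|A|t}+t)$.

Take $t=4u\ell$ with $u=|A|+|S\triangle T^*|$. For large $K$, condition (C1) gives $t\le cn$. Condition (C3) bounds the additive error by $Cu\lambda/K\le\xi_A$. At most $(2p)^u\le e^{2u\ell}$ pairs $(S,A)$ have a given $u\ge1$. A union bound gives accuracy at all sets of size at most $(J+1)r$, with probability at least $1-Ce^{-\ell}$. Lemma 1 now proves (i).

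For (ii), it suffices by (i) to analyze the Fisher direction $\hat b$ on the fixed set $I=T^*\times[s]$. Its size $d\le rs$ is $o(n)$. Lemma 2 and $\|b-b(I)\|_\Gamma^2\le\kappa\tau(s)$ give
$$\|\hat b-b\|_\Gamma^2=O_P(\psi_n).$$
Define $\Psi(x,t)=\pi_1\Phi(-x/2+t)+\pi_2\Phi(-x/2-t)$. Then $R^*=\Psi(\Delta,t^*)$ with $t^*=\log(\pi_2/\pi_1)/\Delta$. The fitted rule has risk $\Psi(\hat x,\hat t)$, where
$$\hat x=\frac{\hat b'\delta}{\|\hat b\|_\Gamma},\qquad \hat t=\frac{\hat b'(\mu_1+\mu_2-\hat\mu_1-\hat\mu_2)/2+\log(n_2/n_1)}{\|\hat b\|_\Gamma}.$$
With probability tending to one, $0<\hat x\le\Delta$, and then
$$\Delta(\Delta-\hat x)\le\Delta^2-\hat x^2=\min_a\|b-a\hat b\|_\Gamma^2=O_P(\psi_n).$$
Cauchy–Schwarz gives $\hat t-t^*=O_P(\sqrt{d/n}+\sqrt{\psi_n}/\Delta^2)$. Hence $\Delta^2(\hat t-t^*)^2=O_P(\psi_n)$.

The inequality $\phi(z)\le C(1+|z|)\Phi(z)$ implies $|\partial_x\log\Psi|\le C\Delta$ and $|\partial_t^2\log\Psi|\le C\Delta^2$ within unit distance of $(\Delta,t^*)$. Also $\partial_t\Psi(\Delta,t^*)=0$. Taylor's theorem yields $\log\{R(\hat C)/R^*\}=O_P(\psi_n)$. $\square$

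**Proof of Theorem 2.** On $\mathcal P(\rho)$ we have $\Delta^2\le\kappa r$, $\tau(M)\le rM^{-2\alpha}$ and $\sum_{k>m}b_{jk}^2\le m^{-2\alpha}$. Put $m_0=\lceil(N/\sqrt{\log p})^{2/(4\alpha+1)}\rceil$. Both upper bounds follow from Theorem 1, with $\ell$ a large constant multiple of $\log p$ and
$$M=\lfloor N/(2K)\rfloor,\quad m=\min(m_0,M),\quad \lambda=\rho^2/K,\quad s=\lceil N^{1/(2\alpha+1)}\rceil .$$

The lower bounds use the embedding of a regression pair $(y,Z)$ in Lemma 3, where $\Delta_0=\sqrt{r-1}/2$.

For (i), we use the standard mixture argument for Gaussian regression (see Verzelen and Villers, 2010). Let $Z\sim N(0,I)$ occupy the first $m$ scores of the $p_0=p-r+1$ processes $r,\dots,p$. Let $y\sim N(0,1)$ with $\operatorname{Cov}(Z,y)=w$. Under the null, $w=0$. Under the alternative, $w$ is supported on one uniformly chosen process and has independent uniform entries $\pm t/\sqrt m$ there. Take either
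$$(m,t^2)=(1,\ c\log p/n)\qquad\text{or}\qquad(m,t^2)=(m_0,\ c\sqrt{m_0\log p}/n).$$
In both cases $m^{2\alpha}\Delta_0^2t^2\le Cc$. The embedded covariance has unit diagonal and spectrum in $[1-t,1+t]$. For small $c$, Lemma 3 shows that all these models belong to $\mathcal P(\Delta_0t)$. The null and alternative have different discriminant sets.

Under the null, the likelihood ratios at $w$ and $\tilde w$ have inner product $(1-w'\tilde w)^{-n}\le e^{2n|w'\tilde w|}$. It equals one when the chosen processes differ. Otherwise its mean is at most
$$\min\{e^{2nt^2},\,2e^{2n^2t^4/m}\}\le2\sqrt{p_0}.$$
The chi-square divergence is therefore at most $(2\sqrt{p_0}-1)/p_0<1$. The total variation distance is below $1/2$, so $\mathcal E(\Delta_0t)>1/4$. The two choices of $(m,t)$ give the two terms of $\varphi_n$.

For (ii), let $Z\sim N(0,I_d)$ occupy scores $2,\dots,s+1$ of processes $1,\dots,r-1$, so that $d=(r-1)s$. Let $y=w'Z+e$ with $e\sim N(0,1)$, $w\in\{\pm t/\sqrt d\}^d$ and $t^2=cs^{-2\alpha}$. For small $c$, these models lie in $\mathcal P(1/4)$ and have $\Delta=\Delta_0\ge1/2$. The Varshamov–Gilbert bound gives at least $2^{d/8}$ such vectors with pairwise squared distances at least $t^2/2$. Their pairwise Kullback–Leibler divergences are at most $2nt^2\le Ccd$.

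With $u$ as in Lemma 3, put $z=u'\theta+w'Z$. Given the other coordinates, disagreeing with the Bayes rule at $z$ has excess-risk density
$$\phi(\Delta_0/2)\,e^{-z^2/2}\,|\sinh(\Delta_0z/2)| .$$
The Bayes rules for $w$ and $\tilde w$ differ on an interval of length $D=|(w-\tilde w)'Z|$. So the two excess risks of any rule sum to at least
$$c\Delta_0\phi(\Delta_0/2)\,\mathbb E\{D^21(D\le1)\}\ge c\Delta_0^2t^2R^*,$$
where we used $R^*\le2\phi(\Delta_0/2)/\Delta_0$. Since $\Delta_0^2t^2\asymp\psi_n^*$, a rule can have relative excess risk below a small multiple of $\psi_n^*$ for at most one vector in the packing. Fano's inequality (Tsybakov, 2009, Chapter 2) completes the proof. $\square$

**Proof of Theorem 3(i).** We keep the search of Section 2.2 and replace the statistics (1). The construction combines unbiased estimation of covariance polynomials (Kong and Valiant, 2018) with iteration on increasingly fine spaces, as in cascadic multigrid (Bornemann and Deuflhard, 1996).

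*Step 1: parameters.* Let $L=\log(N\rho^{2+1/(2\alpha)})\asymp\log n$. Choose $\kappa_1>\kappa$ and $\varepsilon_1\in(0,1)$ such that $h=h_{\kappa_1}$ satisfies $(1-\varepsilon_1)\sqrt{8\alpha h}>c_*-\varepsilon$. Take $J,K_1$ from Lemma 1 for $\kappa_1$, and set
$$q=e^{-h},\quad B=\lceil L^{1/4}\rceil,\quad G=\big\lfloor(1-\varepsilon_1)\sqrt{2\alpha L/h}\,/B\big\rfloor,\quad H=GB,$$
$$\lambda=\rho^2/\log n,\qquad m=\lceil\lambda^{-1/(2\alpha)}\rceil .$$
The procedure will use $O\{H\log n\log(pn)\}$ disjoint batches. Their common size is $n'=ne^{-o(\sqrt L)}$. With probability tending to one, all have class proportions at least $\pi_0/2$, and we condition on such labels.

Use one batch to standardize the scores with $k\le n^2$. With probability tending to one, the variance estimates have uniformly vanishing relative error. Condition on this batch, and let $\Gamma,\delta,b$ refer to the rescaled scores, with unused scores standardized exactly. Then
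$$\kappa_1^{-1}I\preceq\Gamma\preceq\kappa_1I,\qquad \sum_kk^{2\alpha}b_{jk}^2\le2,\qquad \min_{j\in T^*}\|b_j\|^2\ge\rho^2/2 .$$
Define
$$M_0=\Big\lfloor\frac{n'}{4(J+1)r}\Big\rfloor,\qquad M_i=\lceil M_0q^{-iB/\alpha}\rceil,\qquad M=M_G,\qquad \tau_0=rM_0^{-2\alpha}=\tau_ne^{o(\sqrt L)} .$$
The hypothesis of (i) gives
$$4^Gq^{2H}\tau_0\le\rho^2e^{-c\sqrt L}=o(\lambda).\tag{3}$$
In particular, $\tau(M)=o(\lambda)$ and $m\le M\le n^2$ for large $n$. Also $\Delta^2/n\le\kappa/N=o(\lambda)$ and $\sum_{k>m}b_{jk}^2\le2\lambda=o(\rho^2)$. Thus conditions (a) and (b) of Lemma 1 hold.

*Step 2: the iteration.* Fix $S$ with $|S|\le(J+1)r$, and put $I_i=S\times[M_i]$. Start with the unbiased estimator of $b(I_0)$ in Lemma 2(3). At stage $i=1,\dots,G$, make the $B$ updates
$$x\leftarrow x+\gamma_l(\hat\delta-\hat\Gamma x)_{I_i},\qquad l=1,\dots,B .$$
Each update uses the mean difference $\hat\delta$ and pooled covariance $\hat\Gamma$ of a fresh batch. The numbers $1/\gamma_l$ are the roots of the degree-$B$ Chebyshev polynomial on $[1/\kappa_1,\kappa_1]$. On this interval,
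$$\Big|\prod_{l\le B}(1-\gamma_lz)\Big|\le2q^B .$$
Call the final iterate $\hat x$, and compute $\hat g=\hat\delta-\hat\Gamma\hat x$ on $[p]\times[m]$ from one more batch.

*Step 3: bias.* Since the batches are independent, the mean of $x$ follows the population iteration. Let $\bar x_i$ be this mean after stage $i$, and let $e_i=\|\bar x_i-b\|_\Gamma$. The polynomial bound and the projection property give
$$\|\bar x_i-b(I_i)\|_\Gamma\le2q^B\|\bar x_{i-1}-b(I_i)\|_\Gamma\le2q^Be_{i-1},$$
$$\|b(I_i)-b\|_\Gamma\le C(\|b_{T^*\setminus S}\|+q^{iB}\sqrt{\tau_0}).$$
For large $n$ we have $2q^B\le1/2$. Induction then yields $e_i\le C(\|b_{T^*\setminus S}\|+2^iq^{iB}\sqrt{\tau_0})$. Apply the first inequality at $i=G$, and use (3) and $\|b_{T^*\setminus S}\|^2\le\kappa_1E(S)$. Uniformly in $S$,
$$\|\mathbb E\hat x-b^S\|^2+\|\mathbb E\hat g-g^S_{[p]\times[m]}\|^2=o(1)\{E(S)+\lambda\}.\tag{4}$$

*Step 4: variance.* For deterministic $x$, the Wishart covariance formula gives
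$$\operatorname{Cov}(\hat\Gamma x)=\frac{\|x\|_\Gamma^2\,\Gamma+\Gamma xx'\Gamma}{n'-2}.$$
Hence $\|\operatorname{Cov}(\hat\delta-\hat\Gamma x)\|\le C(1+\|x\|^2)/n'$.

Let $x_k$ be the iterate after $k$ updates, and let $v_k=\|\operatorname{Cov}(x_k)\|$. This iterate is supported on $d_k\le n'q^{-(k+B)/\alpha}$ coordinates. Since $\gamma_l\le\kappa_1$, it satisfies $\|\mathbb Ex_k\|^2\le C^{k+1}r$. Also $\mathbb E\|x_k\|^2\le\|\mathbb Ex_k\|^2+d_kv_k$. Conditioning on $x_k$ therefore gives
$$v_{k+1}\le C(1+d_k/n')v_k+C^{k+2}r/n',\qquad v_0\le Cr/n' .$$
The same recursion covers the final computation of $\hat g$. Both $\hat x$ and $\hat g$ thus have covariance norm at most
$$v=C^{H+2}\frac r{n'}\prod_{k=0}^Hq^{-(k+B)/\alpha}=\frac1N\exp\Big\{\frac{hH^2}{2\alpha}+o(L)\Big\}\le\frac{e^{(1-\varepsilon_1)L}}N .$$
By the definitions of $L$ and $m$, we obtain $\sqrt m\,v=o(\lambda)$.

*Step 5: the statistics.* Take two independent copies of $\hat g$ and form their inner product on $\{j\}\times[m]$. If $a$ is the mean of this block, the inner product has mean $\|a\|^2$ and variance at most $2v\|a\|^2+mv^2$. With probability at least $3/4$, its error is at most $\|a\|^2/2+C\sqrt m\,v$.

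Let $U_j$ be a median of $\lceil8\log(pn)\rceil$ independent such products. By Hoeffding's inequality, it obeys the same error bound except with probability $1/(pn)$. Define $V_j$ in the same way from $\hat x$. Together with (4), these bounds imply (2) for large $n$.

Use fresh batches at each of the $O(\log n)$ search steps. The current set $S$ is then fixed conditionally on the past. A union bound over steps and indices, followed by Lemma 1, proves consistency. All dimensions and iteration counts are polynomial in $n$ and $p$. $\square$

**Proof of Theorem 3(ii).** We join the response in Lemma 3 to one score of process $r$ through a chain of hidden directions at increasing frequencies. The tridiagonal covariance is the classical hard example for gradient methods (Nesterov, 2004).

*Step 1: construction.* Now let $L=\log(N\rho^2)\asymp\log n$. Choose $\kappa_0\in(1,\kappa)$ and $\varepsilon_0>0$ such that $h=h_{\kappa_0}$ satisfies $(1+\varepsilon_0)\sqrt{8\alpha h}<c_*+\varepsilon$. Put
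$$q=e^{-h},\quad a^2=(\kappa_0^2-1)/4,\quad \eta=1/\log n,\quad H=\big\lceil(1+\varepsilon_0)\sqrt{2\alpha L/h}\,\big\rceil,$$
$$M_k=\lceil Nq^{-k/\alpha}\log n\rceil,\qquad d_k=(r-1)M_k\qquad(k\le H).$$
Then $q+q^{-1}=2+a^{-2}$.

Draw independent parameters $v_k\sim N(0,I_{d_k}/d_k)$. Chebyshev's inequality and a Gaussian union bound show that, with probability tending to one,
$$\big|\|v_k\|^2-1\big|\le n^{-1/2},\qquad \|v_k\|_\infty^2\le C\log n/d_k\qquad(k\le H).\tag{5}$$
Condition the prior on (5). Given these parameters, one observation is generated as
$$W_k=a(z_k+z_{k+1})v_k+e_k\quad(k\le H),\qquad W_0=\eta z_{H+1}+\sqrt{1-\eta^2}\,e_0 .\tag{6}$$
All the $z_k$ and $e_k$ are independent standard Gaussian variables or vectors.

Let $\chi(v)$ be the coefficient of $W_0$ in the regression of $z_1$ on $(W_0,\dots,W_H)$. Let $\bar\chi$ be its value when all $\|v_k\|=1$. Lemma 4 gives
$$|\bar\chi|\asymp\eta q^H,\qquad \chi(v)=\bar\chi\{1+O(H/\sqrt n)\}.$$
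Set $t=\rho/(\Delta_0|\bar\chi|)$. Then $t^2\asymp\rho^2q^{-2H}\log^2n/r$, and the hypothesis of (ii) implies
$$t^2N^{2\alpha}\le e^{-c\sqrt L},\qquad nt^2=e^{L+o(L)}.\tag{7}$$
With independent $e\sim N(0,1)$, the two hypotheses are
$$y=\pm tz_1-t\chi(v)W_0+e .\tag{8}$$
The regression coefficient of $y$ on $W_0$, given all the $W_k$, is exactly $0$ under $+$ and is $-2t\chi(v)$ under $-$. The residual variance lies in $[1,1+t^2]$.

To make the marginal variances nearly one, replace each entry $x$ of $W_k/\sqrt{\kappa_0}$, $k\ge1$, by the pair $(x+\zeta,x-\zeta)/\sqrt2$, using a new independent $\zeta\sim N(0,2-1/\kappa_0)$. Allocate $M_k$ of these pairs to each of processes $1,\dots,r-1$, starting at score 2 and in increasing order of $k$. Put $W_0$ at the first score of process $r$. This defines $Z$, and we apply Lemma 3 to $(y,Z)$.

*Step 2: membership in the class.* The covariance of $(W_1,\dots,W_H)$ has spectrum in $[1,1+4a^2+o(1)]=[1,\kappa_0^2+o(1)]$. Moreover, $1\le2-1/\kappa_0\le\kappa_0$. The cross-covariance blocks involving $W_0$ or $y$ have norm $o(1)$. So the embedded covariance has spectrum in $[1/\kappa_0-o(1),\kappa_0+o(1)]$. By (5), its diagonal is uniformly $1+o(1)$. Hence (A1) holds for large $n$.

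Within each of the first $r-1$ processes, layer $k$ occupies positions at most $CM_k$. By Lemmas 3 and 4 and (5), its squared coefficients sum to at most $Ct^2q^{2k}\log n$. The layers therefore contribute at most
$$C\sum_{k\le H}M_k^{2\alpha}t^2q^{2k}\log n\le CHt^2N^{2\alpha}(\log n)^{2\alpha+1}=o(1)$$
to the Sobolev sum, by (7). Also $b_{j1}=1/2+o(1)$ for $j<r$. Finally, $b_r=0$ under $+$, while $\|b_r\|=|b_{r1}|=2\rho\{1+o(1)\}$ under $-$. Both priors are supported on $\mathcal P(\rho)$, with discriminant sets $[r-1]$ and $[r]$ respectively.

*Step 3: indistinguishability.* We make three changes, each costing $o(1)$ in total variation.

First, replace $\chi(v)$ in (8) by $\bar\chi$. For each $v$ satisfying (5), the Kullback–Leibler cost is at most
$$nt^2\{\chi(v)-\bar\chi\}^2/2\le Ct^2\eta^2H^2=o(1).$$
Second, remove the conditioning (5). Third, write $\mathbf z_k\in\mathbb R^n$ for the sample of $z_k$, and condition each $\mathbf z_k$ on $\|\mathbf z_k\|\le2\sqrt n$.

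The observed variable $y+t\bar\chi W_0$ now equals $\pm tz_1+e$. Reveal $\mathbf z_{H+1}$ as well. Then $W_0$ and the variables $\zeta$ carry no further information about the sign. Lemma 5 bounds the remaining total variation distance by
$$o(1)+C\Big\{nt^2\prod_{k\le H}\frac{Cn}{d_k}\Big\}^{1/2}.$$
For large $n$ we have $Cn/d_k\le q^{k/\alpha}$. The product is thus at most $e^{-hH^2/(2\alpha)}\le e^{-(1+\varepsilon_0)^2L}$. By (7), the distance tends to zero. Every selector has average error at least $1/2-o(1)$ under the two priors. $\square$

**Proof of Corollary 1.** In (i), $\log(\tau_n/\rho^2)=2\alpha a\sqrt{\log r}+O(1)$. Both logarithms on the right sides in Theorem 3 equal $\{1+o(1)\}\log r/(2\alpha)$. Since $c_*/\sqrt{2\alpha}=2\sqrt{h_\kappa}$, the assertion follows.

In (ii), the upper bound on $\gamma$ says that $\tau_n$ decays polynomially. The lower bound says that $N\tau_n^{1+1/(4\alpha)}$ grows polynomially. Apply Theorem 3 with $\rho^2=\tau_n\exp(-a\sqrt{\log n})$, first for a small $a>0$ and then for a large one. $\square$

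## 5 Auxiliary lemmas and their proofs

**Lemma 1.** *Let $\kappa^{-1}I\preceq\Gamma\preceq\kappa I$, with arbitrary diagonal, and let $|T^*|\le r$ and $m\le M$. There are $J,K_1$, depending only on $\kappa$, such that the search returns $T^*$ under the following conditions:*

*(a) $\sum_{k>m}b_{jk}^2\le\|b_j\|^2/K_1$ for $j\in T^*$;*

*(b) $K_1\max\{\tau(M),\Delta^2/n\}\le\lambda\le\min_{j\in T^*}\|b_j\|^2/K_1$;*

*(c) the statistics are accurate at every visited set.*

*Proof.* At a set $S$, abbreviate $E=E(S)$, $g=g^S$, $O=T^*\setminus S$ and $\xi=\{Q(S)+\lambda\}/K_1$. We take $K_1\ge\max(1024,\kappa)$. The constants below do not depend on $K_1$. Note that
$$\|b_O\|^2\le\|b-b^S\|^2\le\kappa E,\qquad \|g\|^2\le\kappa E,\qquad \lambda|O|\le\kappa\xi .$$

*Forward step.* Since $g$ vanishes on $I=S\times[M]$, we have $E=g'b_{I^c}$. By (a) and (b), the part of $b_{I^c}$ outside $O\times[m]$ has squared norm at most $\|b_O\|^2/K_1+\tau(M)\le\kappa\xi$. Cauchy–Schwarz gives
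$$\|g_{O\times[m]}\|^2\ge E/(2\kappa)-\kappa\xi .$$
The added set $A$ maximizes $\sum_{j\in A}(U_j-\lambda)$ over subsets of $S^c$ of size at most $r$. Comparing it with $O$ and using (2) yields
$$\|g_{A\times[m]}\|^2\ge c(E+\lambda|A|)-C\xi .$$
The trial vector $b^S+g_{A\times[m]}/\kappa$ shows that $E(S\cup A)\le E-\|g_{A\times[m]}\|^2/\kappa$. Thus, for some $c_1\in(0,1)$,
$$E(S\cup A)+c_1\lambda|A|\le(1-c_1)E+C\xi .\tag{9}$$
In particular, $Q+\lambda$ grows by at most a constant factor in a forward step.

*Backward step.* Let $S^-$ be the retained set, $F=S^-\setminus T^*$ and $D=(S\cap T^*)\setminus S^-$. Comparing $S^-$ with $S\cap T^*$ gives
$$\sum_{j\in F}(V_j-\lambda)\ge\sum_{j\in D}(V_j-\lambda).$$
We also have
$$\|b^S_F\|^2\le\kappa E,\qquad \|b^S_{D\times[m]}\|^2\ge\|b_D\|^2/4-\kappa E,\qquad \lambda|D|\le\|b_D\|^2/K_1 .$$
Accuracy therefore implies $\lambda|F|+\|b_D\|^2\le C(E+\xi)$. Since $E(S^-)\le\kappa\{\|b_O\|^2+\|b_D\|^2+\tau(M)\}$, it follows that
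$$Q(S^-)\le C(E+\xi).\tag{10}$$

*A full cycle.* If a cycle starts with $Q=Q_0$, then (9) and (10) show that it ends with
$$Q\le C(1-c_1)^JQ_0+C_J(Q_0+\lambda)/K_1 .$$
Choose $J$, and then $K_1$, so that this is at most $Q_0/2+\lambda/4$. Initially $Q(\emptyset)\le2\Delta^2$. The final value is at most $2\Delta^2/n+\lambda/2<\lambda$, which forces $S=T^*$. $\square$

**Lemma 2.** *Consider a batch of sufficiently large size $n'$, with fixed class proportions at least $\pi_0/2$, covariance $\kappa^{-1}I\preceq\Gamma\preceq\kappa I$ and mean difference $\delta$. Put $f=n'-2$, let $d=|I|\le f/2$, and let $\hat b=\hat\Gamma_{II}^{-1}\hat\delta_I$.*

*1) In distribution, $\hat b=a_0b(I)+a_1Z_1+a_2Z_2$ with $Z_i\sim N(0,\Gamma_{II}^{-1})$ and random scalars $a_i$. Except with probability $Ce^{-cn'}$,*
$$a_0\in[1/4,4],\qquad a_1^2+a_2^2\le C(1+\Delta^2)/n' .$$
*Moreover, $a_0-1=O_P(d/n'+1/\sqrt{n'})$.*

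*2) For a finite coordinate set $F$ disjoint from $I$, in distribution*
$$(\hat\delta-\hat\Gamma\hat b)_F=\{\delta-\Gamma b(I)\}_F+a_1Z_1 .$$
*Here $Z_1$ is centered Gaussian with covariance at most $\Gamma_{FF}$, and $a_1$ obeys the bound in 1).*

*3) The vector $(f-d-1)\hat b/f$ has mean $b(I)$ and covariance norm at most $C(1+\Delta^2)/n'$.*

*Proof.* The case $d=0$ is immediate. Let $1/n_*$ be the sum of the reciprocal class sizes, so $n_*\asymp n'$. After whitening, the sample mean difference is $\hat u=u+\zeta_1/\sqrt{n_*}$, where $\|u\|\le\Delta$ and $\zeta_1\sim N(0,I_d)$. The pooled covariance is $W/f$ for an independent standard Wishart matrix $W$ with $f$ degrees of freedom.

Rotate $\hat u$ to the first axis. The partitioned Wishart formulas (Muirhead, 1982, Section 3.2) show that $W_{11\cdot2}\sim\chi^2_{f-d+1}$ is independent of $W_{22}^{-1}W_{21}$. The latter is a standard Gaussian vector divided by an independent $\chi_{f-d+2}$. Consequently,
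$$\Gamma_{II}^{1/2}\hat b\overset d=\frac f{\chi^2_{f-d+1}}\Big\{\hat u+\frac{\|\hat u\|}{\chi_{f-d+2}}P_{\hat u}^\perp\zeta_2\Big\},\tag{11}$$
where $\zeta_2\sim N(0,I_d)$, $\hat u$ and the two chi variables are independent. With $\zeta=\hat u'\zeta_2/\|\hat u\|\sim N(0,1)$, take
$$a_0=\frac f{\chi^2_{f-d+1}}\Big(1-\frac\zeta{\chi_{f-d+2}}\Big),\qquad a_1=\frac{a_0}{\sqrt{n_*}},\qquad a_2=\frac{f\|\hat u\|}{\chi^2_{f-d+1}\chi_{f-d+2}} .$$
Gaussian and chi-square tail bounds prove 1).

For 2), regress the $F$-coordinates on the $I$-coordinates within each class. Given the $I$-data, the vector in question is Gaussian with the stated mean and covariance
$$(n_*^{-1}+\hat u'W^{-1}\hat u)(\Gamma_{FF}-\Gamma_{FI}\Gamma_{II}^{-1}\Gamma_{IF}).$$
The claim follows because $\hat u'W^{-1}\hat u\overset d=\|\hat u\|^2/\chi^2_{f-d+1}$.

For 3), the factor $(f-d-1)/\chi^2_{f-d+1}$ has mean one and variance $2/(f-d-3)$. It is independent of the braces in (11), which have mean $u$ and covariance at most $\{n_*^{-1}+\mathbb E\|\hat u\|^2/(f-d)\}I$. $\square$

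**Lemma 3.** *Let $u$ be the unit vector with equal entries at the positions $(j,1)$, $j<r$, and let $\Delta_0=\sqrt{r-1}/2$. Let $(y,Z)$ be a nondegenerate centered Gaussian vector, with $Z$ indexed by finitely many other positions. Write $y=w'Z+e$, where $e\sim N(0,\varsigma^2)$ is independent of $Z$.*

*Draw an independent uniform label $Y$. Use $Z$ for the scores at its positions, and set $u'\theta=(Y-3/2)\Delta_0-y$. Take all remaining orthogonal coordinates to be independent standard normal. Then*
$$b_{jk}=\Delta_0\varsigma^{-2}\omega_{jk}^{1/2}(u+w)_{jk}.$$
*The sample is equivalent to $n$ copies of $(y,Z)$ together with independent variables of known law.*

*Proof.* The log likelihood ratio of the two classes is $\Delta_0\varsigma^{-2}(u'\theta+w'Z)$, which gives $b$. The last assertion follows because $y$ is recovered from $(\theta,Y)$. $\square$

To obtain square-integrable processes from this construction, multiply $\theta_{jk}$ by $1/k$. This changes neither $\Gamma$, $b$ nor the information in the sample.

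**Lemma 4.** *In (6), suppose that $\max_k|\|v_k\|^2-1|\le n^{-1/2}$, $H=o(\sqrt n)$, $\eta^2\le q<1$ and $q+q^{-1}=2+a^{-2}$. In the regression of $z_1$ on $(W_0,\dots,W_H)$, the coefficient of $W_k$, $k\ge1$, is $O(q^k)v_k$. The coefficient of $W_0$ is $\bar\chi\{1+O(H/\sqrt n)\}$, where $|\bar\chi|\asymp\eta q^H$.*

*Proof.* It suffices to regress on $v_k'W_k/(a\|v_k\|^2)$, $k\le H$, followed by $W_0/\eta$. Their covariance is tridiagonal with off-diagonal entries 1. Its diagonal entries are $D_k=2+(a\|v_k\|)^{-2}$ for $k\le H$, and $D_{H+1}=\eta^{-2}$. Their covariance with $z_1$ is $(1,0,\dots,0)'$. Substitution shows that the regression coefficients are $(-1)^{k-1}f_1\cdots f_k$, where
$$f_{H+1}=\eta^2,\qquad f_k=(D_k-f_{k+1})^{-1}.$$

Let bars denote values at unit norms. Then $0<\bar f_k\le q$, and
$$q-\bar f_k=q\bar f_k(q-\bar f_{k+1})\le q^2(q-\bar f_{k+1}).$$
Therefore
$$q^H\prod_{i\ge1}(1-q^{2i})\le\bar f_1\cdots\bar f_H\le q^H .$$
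Since $f_k\le1$, we also have $|f_k-\bar f_k|\le q(Cn^{-1/2}+|f_{k+1}-\bar f_{k+1}|)$. As $\bar f_k\ge(q+q^{-1})^{-1}$ for $k\le H$, this gives $f_k/\bar f_k=1+O(n^{-1/2})$ uniformly in $k$. Multiplying these ratios and undoing the scaling proves the lemma. $\square$

The last lemma is a decay-of-correlation argument in the spirit of Otto and Reznikoff (2007). Call a density *$\frac12$-strongly log-concave* if its product with $e^{\|x\|^2/4}$ is log-concave. This property passes to marginals by Prékopa's theorem. For such a law $P$, the transport and logarithmic Sobolev inequalities (Bobkov and Ledoux, 2000) state that
$$\mathcal W_2^2(\tilde P,P)\le4\,\mathrm{KL}(\tilde P\|P)\le4\int\|\nabla\log(d\tilde P/dP)\|^2\,d\tilde P,\tag{12}$$
where $\mathcal W_2$ is the quadratic Wasserstein distance.

**Lemma 5.** *Fix $a>0$. Let $\mathbf z_1,\dots,\mathbf z_{H+1}$ be independent $N(0,I_n)$ vectors conditioned to have norm at most $2\sqrt n$. Let*
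$$\mathbf W_k=a(\mathbf z_k+\mathbf z_{k+1})v_k'+\mathbf E_k\qquad(k\le H),$$
*with independent $v_k\sim N(0,I_{d_k}/d_k)$ and standard Gaussian $n\times d_k$ matrices $\mathbf E_k$. With independent $\mathbf e\sim N(0,I_n)$, let $P_\pm$ be the law of*
$$(\mathbf W_1,\dots,\mathbf W_H,\ \mathbf z_{H+1},\ \pm t\mathbf z_1+\mathbf e).$$
*If $\max_k n/d_k$ is sufficiently small, then*
$$\mathrm{TV}(P_+,P_-)\le2He^{-n}+C\Big\{nt^2\prod_{k\le H}\frac{Cn}{d_k}\Big\}^{1/2}.$$

*Proof.* Given $x=a(\mathbf z_k+\mathbf z_{k+1})$, the columns of $\mathbf W_k$ are independent $N(0,I+xx'/d_k)$. Write $\mathbf W_k\mathbf W_k'=d_k(I+\Xi_k)$. The Gaussian sample covariance bound gives $\|\Xi_k\|\le C\sqrt{n/d_k}$ for all $k$, except with probability $2He^{-n}$. Fix matrices with this property.

Up to a constant, the log likelihood of $x$ is
$$F_k(x)=\frac{d_k}2\Big\{-\log(1+\|\bar x\|^2)+\frac{\|\bar x\|^2+\bar x'\Xi_k\bar x}{1+\|\bar x\|^2}\Big\},\qquad \bar x=x/\sqrt{d_k}.$$
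The function $s\mapsto-\log(1+s)+s/(1+s)$ has derivative $-s/(1+s)^2$. Hence, on $\|x\|\le4a\sqrt n$,
$$\|\nabla^2F_k(x)\|\le C(\|\bar x\|^2+\|\Xi_k\|)\le\eta_k:=C\sqrt{n/d_k}.$$

The posterior density of the latent vectors, on a product of balls, is proportional to
$$\exp\Big\{-\frac12\sum_{k\le H+1}\|\mathbf z_k\|^2+\sum_{k\le H}F_k\big(a(\mathbf z_k+\mathbf z_{k+1})\big)\Big\}.$$
It defines a Markov chain and is invariant under a simultaneous change of all signs. Its negative log density has Hessian at least $(1-4a^2\max_k\eta_k)I\succeq I/2$. Thus the conditional law $P_k(z)$ of $\mathbf z_k$ given $\mathbf z_{k+1}=z$ is $\frac12$-strongly log-concave.

Up to a constant, the log density ratio of $P_k(z)$ and $P_k(\tilde z)$ is $F_k(a(\cdot+z))-F_k(a(\cdot+\tilde z))$. Its gradient has norm at most $a^2\eta_k\|z-\tilde z\|$. By (12),
$$\mathcal W_2\{P_k(z),P_k(\tilde z)\}\le2a^2\eta_k\|z-\tilde z\| .$$
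Let $\Pi(z)$ be the posterior law of $\mathbf z_1$ given $\mathbf z_{H+1}=z$. Composing couplings along the chain gives
$$\mathcal W_2^2\{\Pi(z),\Pi(-z)\}\le16n\prod_{k\le H}(2a^2\eta_k)^2 .$$

By sign symmetry, $\Pi(-z)$ is the conditional law of $-\mathbf z_1$ given $\mathbf z_{H+1}=z$. Joint convexity bounds the Kullback–Leibler divergence between the conditional laws of $t\mathbf z_1+\mathbf e$ and $-t\mathbf z_1+\mathbf e$ by $t^2\mathcal W_2^2\{\Pi(z),\Pi(-z)\}/2$. The conditioning variables have the same law under $P_+$ and $P_-$. Pinsker's inequality and averaging finish the proof. $\square$
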